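# Solving Sequential-Trial Persuasion by Rounding Beliefs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Su, Subramanian and Schoenebeck study persuasion through a tree of experiments, some of them fixed in advance. The state and the action are binary, and the sender always prefers the same action. We give a short, self-contained proof of their solution. For a designed binary signal that selects one of two determined experiments, one comparison of slopes shows that, whenever certain success is impossible, some optimal strategy puts its interim beliefs at zero or at the receiver's indifference thresholds. This gives the optimum explicitly, with no analysis of strategy types. Backward induction handles multi-phase trials. The printed statements need three repairs, each forced by an example: the persuasion-ratio recursion needs different weights, the threshold property holds for *every* optimum only under a nondegeneracy condition, and the condition for matching classical persuasion must exclude a non-trivial determined root.

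**Keywords:** Information design · Bayesian persuasion · Sequential trials

## 1 Introduction

In the model of Kamenica and Gentzkow [3], a sender may split the prior into any beliefs with the right mean, and her best payoff is a concave envelope. Su, Subramanian and Schoenebeck [6] ask what happens when she controls only some of the experiments in a multi-phase trial.

**Example 1 (Screening before a mandated study).** A manufacturer designs a preliminary screen for a drug. Depending on the result, a regulator runs one of two fixed studies and then decides on approval. The screen thus affects both what the regulator believes and which evidence he sees next.

The paper [6] has no numbered theorem. We take its main theorem to be the result announced in its abstract and second contribution: the optimal strategy for two-phase trials (Lemma 5 and Corollary 1 there) and the dynamic program for multi-phase trials (Equation (4), Corollary 2 and Algorithm 1).

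The two-phase argument in [6] divides strategies into nine types and tabulates their incentive constraints. A perturbation lemma yields the payoff curves of four types, and a generalized concave hull is used for four more. The upper envelope is then checked for feasibility, and the location of the optimal beliefs comes last. We know of no other proof. Our comparison is with the argument as outlined in [6]; we have not seen the extended version to which it refers.

Representing strategies by chords goes back to Aumann and Maschler [1] and to [3]. For an unconstrained sender, Lipnowski and Mathevet [4] reduce the search to extreme points of the regions where the receiver's action is constant. That reduction splits beliefs further, which is unavailable here because each determined experiment is attached to just one signal. Related models include persuasion with outside information [2] and sequential persuasion from a restricted set of experiments [5], where a similar recursion on beliefs appears. The thresholds used below, and the idea of perturbing a strategy until a constraint binds, are from [6].

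**Contributions:**

1. We derive the two-phase solution from one observation. When certain success is impossible, an optimal chord can be taken to pass, once extended, on or above the point $(1,1)$. Every affine piece of a continuation payoff passes on or below that point. So the ends of the chord can be moved left along their pieces without loss. This bypasses Lemmas 3 and 4 of [6], and it allows phase-II experiments with any finite number of outcomes.
2. We prove the multi-phase recursion, with corrected weights, independently of the two-phase solution. This is the usual principle of optimality, as in [6], and we claim no new idea for it.
3. We give a short proof of the sufficient condition in [6] for matching classical persuasion, provided the pruned trial does not begin with a non-trivial determined experiment.

Remarks 1–3 give the examples that force our departures from the printed statements. The proofs use no result of [6].

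## 2 Problem Formulation

The state is $\theta_1$ or $\theta_2$. A *belief* is a probability of $\theta_1$, and the prior is $p\in(0,1)$. The receiver wants to match the state and breaks ties for the sender, so he takes action $\phi_1$ exactly when his posterior is at least $1/2$. The sender's payoff is the probability of $\phi_1$.

### 2.1 Model of sequential trials

A trial is a finite binary tree. Each internal node carries an experiment $(q_1,q_2)$, which passes with probability $q_i$ in state $\theta_i$. The outcome selects the next node, and the receiver acts after seeing the whole path. An experiment is either *determined* in advance or *designed* by the sender. A determined experiment is *trivial* if $q_1=q_2$. A *strategy* publicly fixes all designed experiments before the state is drawn.

Let $x_\omega$ and $y_\omega$ be the joint probabilities of leaf $\omega$ with $\theta_1$ and with $\theta_2$, respectively. The payoff is

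$$\sum_\omega (x_\omega+y_\omega)\,\mathbf 1\{x_\omega\ge y_\omega\}. \tag{1}$$

The $x_\omega,y_\omega$ are nonnegative and continuous in the designed parameters. Hence (1) is upper semicontinuous on a compact cube, and **an optimal strategy exists**. Write $V(p)$ for its payoff. Likewise, write $V_n(\mu)$ for the maximum payoff of the subtrial at node $n$, started from belief $\mu\in[0,1]$.

An experiment run at belief $\mu$ produces a belief $u$ with some probability $\lambda$, and a belief $w$ otherwise, where

$$\lambda u+(1-\lambda)w=\mu. \tag{2}$$

The belief after an outcome of probability zero is arbitrary. Conversely, every *split* $(\lambda,u,w)\in[0,1]^3$ satisfying (2) is produced by

$$q_1=\frac{\lambda u}{\mu},\qquad q_2=\frac{\lambda(1-u)}{1-\mu}, \tag{3}$$

or by $q_1=q_2=\lambda$ if $\mu\in\{0,1\}$. This is the splitting lemma of [1,3].

## 3 Optimal Signaling in Two-phase Trials

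The sender designs the phase-I experiment. Its outcome is a *signal* $X\in\{A,B\}$, which triggers the determined experiment $E_X$. In this section $E_X$ may have any finite number of outcomes; the existence argument above is unaffected.

### 3.1 Thresholds of phase-II experiments

Let outcome $\omega$ of $E_X$ have probability $a_\omega$ under $\theta_1$ and $b_\omega$ under $\theta_2$, and discard outcomes with $a_\omega=b_\omega=0$. We say that $E_X$ *never rules out $\theta_1$* if every $a_\omega$ is positive.

At interim belief $\mu$, outcome $\omega$ leads to $\phi_1$ exactly when $\mu\ge t_\omega:=b_\omega/(a_\omega+b_\omega)$. The sender's continuation payoff is therefore

$$v_X(\mu)=1-\sum_{\omega:\;t_\omega>\mu}\bigl(\mu a_\omega+(1-\mu)b_\omega\bigr). \tag{4}$$

**Definition 1.** The set $T_X$ of *thresholds* consists of $0$ and the numbers $t_\omega$ of $E_X$. Let $\tau_X=\max T_X$, and let $\lfloor z\rfloor_X$ be the largest threshold not exceeding $z$.

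Every term of the sum in (4) is positive, so $v_X(\mu)=1$ exactly when $\mu\ge\tau_X$. In particular, $v_A(1)=v_B(1)=1$.

**Lemma 1 (Rounding down).** *Let $L$ be a strictly increasing affine function with $L(1)\ge1$, and suppose $L(z)=v_X(z)$ for some $z\in[0,1]$. Then $v_X\ge L$ on $[\lfloor z\rfloor_X,z]$. If $E_X$ never rules out $\theta_1$, the inequality is strict except at $z$.*

*Proof.* If $z\ge\tau_X$, then $v_X$ is constant on this interval while $L$ is strictly increasing, and both claims follow.

Otherwise $z<1$, and the sum in (4) runs over the same nonempty set $R$ throughout the interval. There $v_X$ agrees with an affine function $\ell$ satisfying

$$\ell(1)=1-\sum_{\omega\in R}a_\omega\le 1\le L(1).$$

The affine function $\ell-L$ vanishes at $z$ and is nonpositive at $1$, so it is nonnegative to the left of $z$. If all $a_\omega$ are positive, it is negative at $1$ and hence positive to the left of $z$. ∎

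### 3.2 Chords and the optimal strategy

A *chord* $(u,w)$ assigns a belief $u\le p$ to one signal $X$ and a belief $w>p$ to the other signal $Y$. By (3), it is implemented by a strategy that sends $X$ with probability $\lambda=(w-p)/(w-u)$. The left end always has positive probability, and the right end does if $u<p$. The payoff is the height at $p$ of the line through $(u,v_X(u))$ and $(w,v_Y(w))$.

**Theorem 1.** *If $p\ge\tau_X$ for some $X$, then always sending $X$ gives $V(p)=1$. Otherwise $V(p)<1$, and the following hold.*

1. *Some chord with both beliefs at thresholds is optimal. That is,*

$$V(p)=\max_{\substack{\{X,Y\}=\{A,B\}\\ u\in T_X,\ w\in T_Y,\ u\le p<w}}\frac{(w-p)\,v_X(u)+(p-u)\,v_Y(w)}{w-u}. \tag{5}$$

2. *If $E_X$ never rules out $\theta_1$, then every optimal strategy that sends $X$ with positive probability gives it an interim belief in $T_X$.*

*Proof.* The first claim is immediate, so let $p<\min(\tau_A,\tau_B)$. Every strategy produces, with positive probability, a belief at most $p$, where the continuation payoff is below $1$. Hence $V(p)<1$.

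An optimal strategy that moves the belief is a chord with $u<p$. If an optimal strategy leaves the belief at $p$, then each signal $X$ it uses has $v_X(p)=V(p)$, so the chord $(p,1)$, which always sends $X$, is also optimal. It therefore suffices to consider optimal chords with $u<p$ or $(u,w)=(p,1)$.

Let $L$ be the line of such a chord. Averaging $L$ over the ends of any chord gives $L(p)=V(p)$. Consequently:

> $(\ast)$ A chord with both ends on or above $L$ is optimal, and none of its ends of positive probability lies strictly above $L$.

We have $L(1)\ge1$. This is clear if $w=1$. If $u<p$ and $L(1)<1$, then the chord $(u,1)$ contradicts $(\ast)$. Since $L(p)<1\le L(1)$, the line is strictly increasing, so Lemma 1 applies at both ends.

*Part 1.* Choose the optimal chord to be of the form $(p,1)$ if possible. In that case $\lfloor w\rfloor_Y=\tau_Y>p$. If this is not possible, we still have $\lfloor w\rfloor_Y>p$: otherwise Lemma 1 gives $v_Y(p)\ge L(p)$, and always sending $Y$ would be optimal. Thus $(\lfloor u\rfloor_X,\lfloor w\rfloor_Y)$ is a chord. Its ends are on or above $L$ by Lemma 1, so it is optimal by $(\ast)$.

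*Part 2.* Suppose an end of positive probability is not at a threshold, and its experiment never rules out $\theta_1$. Lower its belief slightly. The result is a chord in which that end still has positive probability and, by Lemma 1, lies strictly above $L$. This contradicts $(\ast)$. ∎

### 3.3 Induced strategies and persuasion ratios

We now translate Theorem 1 into the terms of [6]. Let $E_X=(q_{X1},q_{X2})$ be binary, with outcomes labeled so that $q_{X1}\ge q_{X2}$. If $E_X$ is non-trivial, then $T_X=\{0,\sigma_X,\tau_X\}$, where

$$\sigma_X=\frac{q_{X2}}{q_{X1}+q_{X2}},\qquad \tau_X=\frac{1-q_{X2}}{2-q_{X1}-q_{X2}}.$$

The payoffs at these beliefs are

$$v_X(0)=0,\qquad v_X(\sigma_X)=2q_{X1}\,\sigma_X,\qquad v_X(\tau_X)=1=\Bigl(1+\frac{1-q_{X1}}{1-q_{X2}}\Bigr)\tau_X.$$

The coefficients of $\sigma_X$ and $\tau_X$ form the *persuasion potential* of [6]. If $E_X$ is trivial, then $T_X=\{0,1/2\}$, and we put $\sigma_X=\tau_X=1/2$.

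After signal $X$, the receiver follows one of three *induced strategies*:

- $\gamma_X$, never taking $\phi_1$, for interim beliefs in $[0,\sigma_X)$;
- $\alpha_X$, taking $\phi_1$ only after a pass, for interim beliefs in $[\sigma_X,\tau_X)$;
- $\beta_X$, always taking $\phi_1$, for interim beliefs in $[\tau_X,1]$.

A *type* is a pair of induced strategies, one for each signal. Its *persuasion ratio* is its best incentive-compatible payoff divided by $p$.

**Corollary 1 (cf. [6, Lemma 5 and Corollary 1]).** *The optimal ratio $V(p)/p$ is attained and is the upper envelope of the ratios of the types. If $V(p)<1$, some optimal strategy has interim belief $\sigma_X$ whenever it uses $\alpha_X$, and $\tau_X$ whenever it uses $\beta_X$. If also $q_{X1}<1$, every optimal strategy has this property at $X$.*

*Proof.* No type pays more than $V(p)$, and an optimal strategy belongs to some type. The rest is Theorem 1: each interval above contains no threshold other than its left endpoint, and $q_{X1}<1$ implies that $E_X$ never rules out $\theta_1$. ∎

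The optimal phase-I parameters are obtained by substituting a maximizer of (5) into (3).

**Remark 1.** The condition $q_{X1}<1$ cannot be dropped from the claim about every optimum. Take $E_A=E_B=(1,1/2)$ and $p=1/2$. Then $v_X(\mu)\le(1+\mu)/2$, with equality for $\mu\ge\sigma_X=1/3$. So $V(p)=3/4$, and always sending $A$ is optimal. This strategy uses $\alpha_A$ at belief $1/2\ne\sigma_A$.

### 3.4 Comparison with classical concavification

Consider the example $E_A=(0.8,0.2)$, $E_B=(0.7,0.3)$ of [6]. Besides the origin, the threshold points are $(0.2,0.32)$ and $(0.8,1)$ for $A$, and $(0.3,0.42)$ and $(0.7,1)$ for $B$. Theorem 1 gives

$$V(p)=\min\{1.6p,\ 0.048+1.36p,\ 1\}.$$

Here $V$ is the concave envelope of $\max(v_A,v_B)$. This fails in general, because the ends of a chord must belong to different experiments. If we replace $E_B$ by $(1,0)$, then (5) gives $V(1/2)=0.625$, while the concave envelope joins two points of $A$ and gives $0.66$.

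## 4 Optimal Signaling in Multi-phase Trials

We return to the binary trees of Section 2.1, with determined and designed experiments in arbitrary positions.

### 4.1 Backward iteration at determined and designed experiments

Let $nP$ and $nF$ be the children of node $n$ after a pass and a failure. Let $S_n(\mu)$ be the set of splits available there. At a designed node, it contains all splits satisfying (2). At a determined node $(q_1,q_2)$, it contains only

$$\lambda=\mu q_1+(1-\mu)q_2,\qquad u=\frac{\mu q_1}{\lambda},\qquad w=\frac{\mu(1-q_1)}{1-\lambda}.$$

Terms of weight zero are omitted below.

**Theorem 2.** *At a leaf, $V_n(\mu)=\mathbf 1\{\mu\ge1/2\}$. At every other node,*

$$V_n(\mu)=\max_{(\lambda,u,w)\in S_n(\mu)}\ \lambda V_{nP}(u)+(1-\lambda)V_{nF}(w). \tag{6}$$

*Choosing maximizing splits from the root downward, and implementing them by (3) at designed nodes, gives an optimal strategy.*

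*Proof.* The leaf value is the receiver's decision rule. At an internal node, a strategy consists of an available experiment and independently chosen strategies for the two subtrees. Fix the experiment, with split $(\lambda,u,w)$. By Bayes' rule, what follows a pass is the subtrial at $nP$ with prior $u$, and what follows a failure is the subtrial at $nF$ with prior $w$. The payoff is the average of their payoffs with weights $\lambda$ and $1-\lambda$.

The subtrees share no parameters, so their maxima $V_{nP}(u)$ and $V_{nF}(w)$ can be attained together. Optimizing over the experiment gives (6), and the maximum is attained because an optimal strategy exists. The last claim follows by induction on the height. ∎

For $\mu>0$, put $PR_n(\mu)=V_n(\mu)/\mu$. Since $V_n(0)=0$ at every node, dividing (6) by $\mu$ gives the dynamic program for persuasion ratios:

$$PR_n(\mu)=\max_{(\lambda,u,w)\in S_n(\mu)}\ \frac{\lambda u}{\mu}\,PR_{nP}(u)+\frac{(1-\lambda)w}{\mu}\,PR_{nF}(w). \tag{7}$$

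A subtree with no designed node is a single determined experiment whose outcomes are its leaves. Theorem 1 therefore solves (6) explicitly at every designed node that has no designed descendant.

**Remark 2.** The weights in (7) are the outcome probabilities *conditional on $\theta_1$*. Equations (3)–(5) of [6] are printed with the unconditional weights $\lambda$ and $1-\lambda$, which are appropriate for payoffs but not for ratios. For example, split $p=3/4$ equally into $1/2$ and $1$, and let only trivial experiments follow. The continuation ratios are $2$ and $1$. Their unconditional average $3/2$ would mean a success probability of $9/8$, whereas (7) gives the correct ratio $4/3$.

### 4.2 Trials that match classical persuasion

An unconstrained sender earns $\min(2p,1)$. Indeed, each term of (1) is at most $2x_\omega$, so this bounds the payoff in every trial. She attains the bound by revealing nothing when $p\ge1/2$, and by splitting $p$ into $1/2$ and $0$ otherwise.

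Following [6], *prune* a trial $M$ from the leaves upward: whenever a trivial experiment has a non-trivial determined child, replace the subtree rooted at the trivial experiment by the determined experiment $(1,0)$.

**Corollary 2 (cf. [6, Lemma 7]).** *Suppose that in the pruned trial:*

1. *every non-trivial determined experiment has a sibling that is trivial or designed (in particular, the root is not such an experiment);*
2. *every root-to-leaf path contains a designed experiment.*

*Then the optimal payoff of $M$ is $\min(2p,1)$.*

*Proof.* Call a node of the pruned trial *open* if it is trivial, designed, or an original leaf. Open nodes are nodes of $M$, and we compute their values in $M$. Both children of a trivial node are open, since it survived pruning. At least one child of a designed node is open, by condition 1.

By induction from the leaves, $V_n=1$ on $[1/2,1]$ at every open node: a trivial experiment preserves the belief, and a designed one can select an open child with certainty. At a designed node with belief $\mu<1/2$, the sender can give belief $1/2$ to an open child and $0$ to the other child, earning $2\mu$. So every designed node of the pruned trial has value $\min(2\mu,1)$.

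The root is open. By condition 2, every path from it therefore meets only trivial experiments until it reaches a designed one, where the belief is still $p$. The claim follows from (6). ∎

**Remark 3.** Condition 1 makes explicit a restriction on the root that [6] leaves unstated. It cannot simply be omitted: if the root is the determined experiment $(1,0)$, the payoff is $p$ even when all later experiments are designed.

## References

1. Aumann, R.J., Maschler, M.: *Repeated Games with Incomplete Information*. MIT Press (1995)
2. Bizzotto, J., Rüdiger, J., Vigier, A.: Dynamic persuasion with outside information. *American Economic Journal: Microeconomics* 13(1) (2021)
3. Kamenica, E., Gentzkow, M.: Bayesian persuasion. *American Economic Review* 101(6), 2590–2615 (2011)
4. Lipnowski, E., Mathevet, L.: Simplifying Bayesian persuasion. Working paper (2017)
5. Ni, B., Shen, W., Tang, P.: Sequential persuasion using limited experiments. arXiv:2303.10619 (2023)
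6. Su, S.-T., Subramanian, V.G., Schoenebeck, G.: Bayesian persuasion in sequential trials. arXiv:2110.09594 (2021)
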